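# The price of time invariance in resilient batch estimation with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what fraction of its time samples a linear system can lose to an adversary while an optimization-based batch estimator still returns the exact state. The system, the horizon and the estimator may all be chosen freely. The estimator must penalize the output residual at each time by a convex, even, positive definite loss, which may vary with time. For time-varying systems of any order, every fraction below $1/2$ is attainable with a number of sensors independent of the order. We show that time-invariant systems behave differently. For any fixed number $m\ge2$ of sensors, the best correctable fraction tends to the same constant $\kappa=0.30636\ldots$ as the order $n$ grows. Two sensors suffice for every fraction below $\kappa$, whereas $\Theta(\log n)$ sensors are necessary and sufficient for any fixed fraction strictly between $\kappa$ and $1/2$. The upper bound needs no assumption on the spectrum or on the horizon. The lower bound rests on a sharp inequality for sums of independent random phases.

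## I. Introduction

**Context.** When a plant sends its measurements over a network, all the readings taken at one instant may be falsified together. Kircher, Bako, Blanco and Benallouch [1] treat such outliers by minimizing a sum of losses over the whole state trajectory. They express the number of correctable outliers through a resilience index and a concentration ratio, both of which they interpret as degrees of observability. Their theory covers linear time-varying (LTV) systems. Their example is linear time-invariant (LTI), and they rebalance its samples with time-varying weights.

This raises a design question. How much observability of this kind can an LTI system have, and can additional sensors and time-varying weights make it as resilient as the best LTV system?

**Related works.** Conditions for the resilience of convex estimators on a given system are found in [1]–[3]. Their counterparts in statistics describe the breakdown point of $\ell_1$ regression at a fixed design [4], [5].

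Sharp constants are known for unstructured random measurements. For scalar Gaussian measurements, $\ell_1$ decoding has the threshold $0.239\ldots$ [6], [7], a number which appeared earlier in polytope theory [8]. For Gaussian blocks, the threshold of the sum of Euclidean norms approaches $1/2$ as the block length and the redundancy grow [9], [10]. These are the closest results to ours. They apply to LTV systems, whose observation matrices are arbitrary, but not to the sequences $CA^t$. We know of no earlier result that separates the best LTI systems from the best LTV ones.

Our inequality for random phases belongs with the sharp Khinchin inequalities for Steinhaus sums [11], [12]; see [13] for a recent truncated variant. We use Sawa's inequality [11] and the Fourier method of [14], [12]. Unlike the kernel for the first moment, the kernel arising here changes sign infinitely often.

**Contributions.** We prove three results for outliers which corrupt whole time samples.

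1. If an estimator with convex, even, positive definite output losses corrects a fraction $\kappa+\varepsilon$ on an LTI system with $n$ states and $m$ outputs, then $n\le\varepsilon^{-Km}$ for an absolute constant $K$.
2. An event which carries half of the expected modulus of a Steinhaus sum has probability at least $\kappa$, and this constant is sharp.
3. For suitable LTI systems of every order, any fraction below $\kappa$ is attained with two outputs, and any fixed fraction below $1/2$ with $O(\log n)$ outputs. Horizons polynomial in $n$ suffice.

The number $\kappa$ is the Gaussian threshold for blocks of length two. Thus, at large order, an LTI system with any fixed number of sensors does no better than a Gaussian LTV system with two.

**Outline.** Section II states the problem and its answer. Section III proves the upper bound, and Section IV constructs resilient systems. Section V concludes. The inequality for random phases is proved in the Appendix.

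**Notation.** We write $\mathbb T=\{0,\dots,T-1\}$ and $x_\pm=\max(\pm x,0)$. A Steinhaus variable is uniform on the unit circle. The variable $G$ is standard complex Gaussian, so $\mathbb P(|G|>x)=e^{-x^2}$. Define $\tau$ and $\kappa$ by
$$
\mathbb E\big[|G|;\,|G|>\tau\big]=\tfrac12\mathbb E|G|,\qquad \kappa=\mathbb P(|G|>\tau).\tag{1}
$$
Then $2\tau^2$ is the median of the $\chi^2_3$ law, which gives $\tau^2\approx1.182987$ and $\kappa\approx0.306362$. Constants in $e^{O(m)}$ are absolute.

## II. The resilient design problem

Consider the system
$$
x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+f_t,\qquad x_t\in\mathbb R^n,\quad y_t\in\mathbb R^m .
$$
Let $X$ and $Y$ collect the states and the outputs on $\mathbb T$. The estimator of [1] is
$$
\mathcal E(Y)=\operatorname*{arg\,min}_{Z}\ \lambda\sum_{t=0}^{T-2}\phi_t(z_{t+1}-A_tz_t)+\sum_{t\in\mathbb T}\psi_t(y_t-C_tz_t),\qquad\lambda>0 .
$$

**Definition 1.** The estimator is *admissible* if each $\phi_t$ takes values in $[0,\infty]$ and vanishes at zero, and each $\psi_t:\mathbb R^m\to\mathbb R$ is convex, even and positive definite. It *corrects $r$ outliers* if $\mathcal E(Y)=\{X\}$ for every initial state whenever all $w_t$ vanish and at most $r$ of the vectors $f_t$ are nonzero.

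This includes the weighted losses $\psi(V_t\,\cdot)$ of [1] with convex $\psi$. It also includes the estimator $\mathcal E^\circ$ of [1], which is constrained to noise-free trajectories: take $\phi_t=\infty$ away from zero.

**Problem.** Determine the supremum $\varrho(n,m)$ of $r/T$ over all LTI systems with $n$ states and $m$ outputs, all horizons $T$, and all admissible estimators correcting $r$ outliers. Determine also the least number $m(n,\rho)$ of outputs with which some such choice achieves $r\ge\rho T$.

**Theorem 1 (The price of time invariance).** *There is an absolute constant $K$ such that, for all $n,m\ge2$,*
$$
\kappa\le\varrho(n,m)\le\kappa+n^{-1/(Km)} .
$$
*Moreover, $m(n,\rho)\le2$ for $0<\rho<\kappa$, while for $\kappa<\rho<1/2$,*
$$
\frac{\log n}{K\log\frac1{\rho-\kappa}}\ \le\ m(n,\rho)\ \le\ 2\left\lceil\frac{4\log n}{(1/2-\rho)^2}\right\rceil .
$$

Theorem 1 follows at once from Theorems 2 and 4 below. Proposition 1 gives the comparison with LTV systems.

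## III. An upper bound for all time-invariant systems

**Theorem 2 (Limit on resilience).** *There is an absolute constant $K$ with the following property. If an admissible estimator corrects $r\ge(\kappa+\varepsilon)T$ outliers on an LTI system, with $\varepsilon>0$, then $n\le\varepsilon^{-Km}$.*

The idea is that a system of large order has many modes with almost the same growth rate and almost the same complex output direction. A random combination of these modes looks like a single complex Gaussian signal. Most of the work lies in showing that such modes exist, with well separated frequencies, whatever the losses are.

### A. Reduction to seminorms

**Lemma 1.** *Suppose that an admissible estimator corrects $r\ge1$ outliers on an LTI system. Then $n\le mT$ and $r\le T/2$. Furthermore, there exist an invertible diagonalizable $A\in\mathbb C^{n\times n}$, a matrix $C\in\mathbb C^{m\times n}$ and complex seminorms $N_t$ on $\mathbb C^m$ such that*
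$$
\|z\|:=\frac1T\sum_{t\in\mathbb T}N_t(CA^tz)
$$
*is a norm on $\mathbb C^n$ and*
$$
\sum_{t\in\mathbb I}N_t(CA^tz)\le\frac T2\|z\|\qquad\text{for all }z\text{ and all }\mathbb I\subset\mathbb T\text{ with }|\mathbb I|\le r-1.\tag{2}
$$

*Proof.* Put $M_t=CA^t$ for the given system. Uniqueness of the estimate at $Y=0$ implies observability on $\mathbb T$, so $n\le mT$.

Let $z\in\mathbb R^n$ and $|\mathbb I|\le r$. Take $X=0$, with $f_t=M_tz$ on $\mathbb I$ and $f_t=0$ elsewhere. Compare the cost of $0$ with that of the trajectory issued from $sz$, where $0<s<1$. Since $\psi_t((1-s)y)\le(1-s)\psi_t(y)$, we get
$$
s\sum_{t\in\mathbb I}\psi_t(M_tz)\le\sum_{t\notin\mathbb I}\psi_t(sM_tz).
$$
The function $N_t^0(y)=\lim_{s\downarrow0}\psi_t(sy)/s$ is a seminorm bounded by $\psi_t$. Hence
$$
\sum_{t\in\mathbb I}N_t^0(M_tz)\le\sum_{t\in\mathbb I}\psi_t(M_tz)\le\sum_{t\notin\mathbb I}N^0_t(M_tz).
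$$
For $z\ne0$, choosing $\mathbb I=\{t\}$ with $M_tz\ne0$ shows that $\sum_tN_t^0(M_tz)>0$. Choosing the $r$ largest terms shows that $r\le T/2$.

Let $N_t(y)$ be the average of $N_t^0(\operatorname{Re}(e^{\mathrm i\theta}y))$ over $\theta$. Then $\|\cdot\|$ is a norm, and the inequality in (2) holds for complex $z$ and $|\mathbb I|\le r$. It is strict when $z\neq0$ and $|\mathbb I|\le r-1$, since otherwise adding one positive term would violate it. By compactness of the unit sphere, these strict inequalities survive a small perturbation of $A$. We may therefore make $A$ invertible and diagonalizable. ∎

From now on we work with the objects of Lemma 1. Set
$$
\bar m=m+1,\qquad \eta=1/(24\bar m^2),
$$
and assume in Lemmas 2–4 that $r-1\ge T/4$ and $\eta T\ge1$. Let $v_1,\dots,v_n$ be a basis of eigenvectors of $A$, and put $c_j=Cv_j$. Write the eigenvalues as $e^{\mu_j/T}$. We call $\mu_j=\beta_j+\mathrm i\omega_j$ the *exponents*; the frequencies $\omega_j$ are taken modulo $2\pi T$.

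Two observations will be used repeatedly.

**(O1)** For $z\ne0$, the set $\mathbb G(z)=\{t\in\mathbb T:N_t(CA^tz)\ge\|z\|/2\}$ has more than $T/4$ elements. Indeed, its complement contributes less than $T\|z\|/2$ to the sum, so (2) fails for $\mathbb I=\mathbb G(z)$.

**(O2)** Call a tuple of times *separated* if its mutual distances are at least $\eta T$. Then $\bar m$ independent uniform points of a set of at least $T/8$ integers are separated with probability at least $1/2$. Indeed, each pair fails with probability at most $8(2\eta T+1)/T\le\bar m^{-2}$.

### B. Growth rates of the modes

**Lemma 2.** *The numbers $\beta_j$ can be covered by $e^{O(m)}$ intervals of length one.*

*Proof.* Put $B=\eta^{-1}\log(16^{\bar m}\bar m!)$. It suffices to show that there are no $2\bar m8^{\bar m}$ modes whose $\beta_j$ differ pairwise by at least $B$. Suppose there are, and normalize $\|v_j\|=1$.

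By (O1) and Markov's inequality, each set
$$
\mathbb G_j=\{t\in\mathbb T:\ \tfrac12\le e^{\beta_jt/T}N_t(c_j)\le8\}
$$
has at least $T/8$ elements. By (O2), a uniform $\bar m$-tuple from $\mathbb T$ is separated and contained in $\mathbb G_j$ with probability at least $8^{-\bar m}/2$. Some separated tuple therefore lies in $\bar m$ of these sets. Relabel the times and the corresponding modes so that $t_1<\dots<t_{\bar m}$ and $\beta_1>\dots>\beta_{\bar m}$.

Choose linear functionals $\ell_i$ with $|\ell_i|\le N_{t_i}$ and $\ell_i(c_i)=N_{t_i}(c_i)$. Put $P=\exp(-\sum_i\beta_it_i/T)$. The diagonal term of $\det[\ell_i(c_j)]$ is at least $2^{-\bar m}P$. Removing an inversion from a permutation $\pi$ by a swap lowers $\sum_i\beta_{\pi(i)}t_i/T$ by at least $B\eta$. Every other term of the determinant thus has modulus at most
$$
8^{\bar m}e^{-B\eta}P=2^{-\bar m}P/\bar m!.
$$
So the determinant is nonzero, which is impossible for $m+1$ vectors $c_j\in\mathbb C^m$. ∎

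### C. Separation of the modes

We first show that the norm of a trajectory cannot have a sharp peak, even after multiplication by an exponential.

**Lemma 3.** *For all $z\in\mathbb C^n$ and $b\in\mathbb R$,*
$$
\|z\|\le128\bar m^2\max\big\{e^{-bs}\|A^sz\|:\ s\in\mathbb Z,\ \eta T\le|s|<T\big\}.
$$

*Proof.* Let $z\neq0$ and denote the maximum by $Q$. Draw $t_1,\dots,t_{\bar m}$ independently and uniformly from $\mathbb G(z)$. Put $a_{ij}=e^{-b(t_j-t_i)}N_{t_i}(CA^{t_j}z)$. For $i\ne j$, (O1) gives
$$
\mathbb E\big[a_{ij};\,|t_j-t_i|\ge\eta T\big]\le\frac{16}{T^2}\sum_{\eta T\le|s|<T}e^{-bs}\sum_{t\in\mathbb T}N_t(CA^{t+s}z)\le32Q .
$$
By (O2), some tuple satisfies $\sum_{i\ne j}a_{ij}\le64\bar m^2Q$.

The $m+1$ vectors $e^{-bt_j}CA^{t_j}z$ are linearly dependent. One of them, say the $i$-th, is therefore a combination of the others with coefficients of modulus at most one. Applying $e^{bt_i}N_{t_i}$ gives $\|z\|/2\le a_{ii}\le\sum_{j\ne i}a_{ij}$. ∎

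**Lemma 4.** *Let $L=4e^{12m}$ and $q=\lceil2^{11}L^2\eta^{-2}\log(128\bar m^2)\rceil$, so that $q=e^{O(m)}$. Every disc of radius $2$ contains fewer than $q$ exponents, counted with multiplicity.*

*Proof.* Suppose that $\mu_1,\dots,\mu_q$ lie within distance $2$ of a point $\mu_0$. Replacing $A$ by $e^{-\mu_0/T}A$ and $N_t$ by $|e^{\mu_0t/T}|N_t$ changes neither $\|\cdot\|$ nor (2). So we may assume $|\mu_j|\le2$ for $j\le q$. On $U=\operatorname{span}(v_1,\dots,v_q)$, define $A^s$ for complex $s$ by $A^sv_j=e^{\mu_js/T}v_j$. We shall build a trajectory with a sharp peak.

Let $p=\lceil q/m\rceil-1\ge q/(2m)$. Since $pm<q$, there is a nonzero $z\in U$ such that the entire function $y(s)=CA^sz$ vanishes to order at least $p$ at $0$. Put
$$
h(s)=\|A^sz\|,\qquad d=\lceil LT/q\rceil,\qquad R=qd,\qquad h_*=\max_{0\le i<q}h(id)>0 .
$$
As $q\le n\le mT$, we have $LT\le R\le2LT$ and $d\le T/10$.

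*Growth of $h$.* We use interpolation, as in Turán's method [15]. The eigenvalues $\zeta_j$ of $A^d$ on $U$ satisfy $|\zeta_j-1|\le1/4$. On the circle $|\zeta-1|=1/2$, the principal branch of $\zeta^{s/d}$ has modulus at most $2^{|s|/d}$. By Cauchy's formula, its divided difference $\Delta_k$ at $\zeta_1,\dots,\zeta_{k+1}$ satisfies $|\Delta_k|\le2\cdot4^k2^{|s|/d}$. Newton's formula reads
$$
A^sz=\sum_{k<q}\Delta_k\prod_{j\le k}(A^d-\zeta_jI)\,z .
$$
The $k$-th product applied to $z$ has norm at most $(9/4)^kh_*$. Hence
$$
h(s)\le9^q\,2^{q|s|/R}\,h_*\qquad(s\in\mathbb C).\tag{3}
$$

*Smallness near zero.* Let $|s|\le T$ and $t\in\mathbb T$. Apply Cauchy's formula to $y(u)/u^p$ at $u=s+t$, on the circle of center $t$ and radius $R$. This gives
$$
N_t(y(s+t))\le2\Big(\frac{4T}R\Big)^p\frac1{2\pi}\int_0^{2\pi}N_t\big(y(t+Re^{\mathrm i\theta})\big)\,d\theta .
$$
Averaging over $t$ and using (3), we obtain
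$$
h(s)\le2e^{-6q}18^qh_*\le e^{-3q}h_*\qquad(|s|\le T).\tag{4}
$$

*A sharp peak.* Put $\Gamma(x)=x+\sqrt x$, and consider $H(s)=h(s)e^{-q\Gamma(|s|/R)}$ on the integers. Its supremum is at least $e^{-2q}h_*$. By (3) and (4), $H(s)\le e^{-3q}h_*$ when $|s|\le T$ or $|s|\ge9R$. So $H$ attains its maximum at some $s_0$ with $T<|s_0|<9R$.

Since $\Gamma''\le-1/128$ on $(0,10]$, there is a real $b$ such that
$$
h(s_0+s)\le h(s_0)\exp\Big(bs-\frac{qs^2}{256R^2}\Big)\qquad(s\in\mathbb Z,\ |s|<T).
$$
Lemma 3, applied to $A^{s_0}z$, now gives $1\le128\bar m^2\exp(-q\eta^2/(1024L^2))$. This contradicts the choice of $q$. ∎

### D. Proof of Theorem 2

Since $r\le T/2$, we have $\varepsilon<1/5$, so factors $e^{O(m)}$ can be absorbed into $\varepsilon^{-Km}$. If $T<\max(2/\varepsilon,1/\eta)$, the claim follows from $n\le mT$. Otherwise Lemmas 2–4 apply, and $r-1\ge(\kappa+2\alpha)T$ with $\alpha=\varepsilon/4$. Set
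$$
k=\lceil4\alpha^{-8}\rceil,\qquad\zeta=\alpha/(4\sqrt k).
$$

*Selection of modes.* By Lemma 2, some interval $[\beta,\beta+\zeta]$ contains at least $\zeta n/e^{O(m)}$ of the $\beta_j$. Consider the seminorm
$$
\bar N(c)=\frac1T\sum_{t\in\mathbb T}e^{\beta t/T}N_t(c).
$$
As $\|v_j\|>0$, we may rescale the eigenvectors so that $\bar N(c_j)=1$. By the usual volume bound, the unit sphere of $\bar N$ is covered by $(5/\zeta)^{2m}$ sets of $\bar N$-diameter at most $\zeta$.

Suppose that $n>\varepsilon^{-Km}$, with $K$ a sufficiently large absolute constant. Then one of these sets contains the vectors $c_j$ of at least $kq$ of the retained modes. By Lemma 4, a greedy choice yields $k$ of them whose frequencies differ pairwise by at least $1$ modulo $2\pi T$. Label them $1,\dots,k$.

*A random trajectory.* Let $G_1,\dots,G_k$ be independent copies of $G$, and put
$$
z=\frac1{\sqrt k}\sum_jG_jv_j,\qquad g_t=\frac1{\sqrt k}\sum_jG_je^{\mathrm i\omega_jt/T},\qquad \pi_t=\frac1Te^{\beta t/T}N_t(c_1).
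$$
Each $g_t$ has the law of $G$, and $\sum_t\pi_t=1$. We have $|e^{(\beta_j-\beta)t/T}-1|\le2\zeta$ and $\bar N(c_j-c_1)\le\zeta$. Therefore
$$
\mathbb E\sum_{t\in\mathbb T}\Big|\frac1TN_t(CA^tz)-\pi_t|g_t|\Big|\le3\zeta\sqrt k<\alpha.\tag{5}
$$

Define $\tau_1\in(1,\tau)$ by $e^{-\tau_1^2}=\kappa+\alpha$, and let
$$
\mathbb I=\{t:|g_t|>\tau_1\},\qquad D=\sum_{t\in\mathbb I}\pi_t|g_t|-\sum_{t\notin\mathbb I}\pi_t|g_t| .
$$
Then $\mathbb ED^2\le1$, and (1) gives
$$
\mathbb ED=2\,\mathbb E\big[|G|;\,\tau_1<|G|\le\tau\big]\ge2\alpha.\tag{6}
$$

*Size of $\mathbb I$.* Let $\gamma_{st}=\mathbb Eg_s\bar g_t$. By the separation of the frequencies,
$$
\frac1{T^2}\sum_{s,t}|\gamma_{st}|^2=\frac1{k^2}\sum_{i,j}\Big|\frac1T\sum_te^{\mathrm i(\omega_i-\omega_j)t/T}\Big|^2\le\frac1k\Big(1+2\sum_{l\ge1}\frac{\pi^2}{l^2}\Big)\le\frac{34}k .
$$
By the Gaussian maximal correlation inequality [16], the correlation between a function of $g_s$ and a function of $g_t$ is at most $|\gamma_{st}|$. Thus $|\mathbb I|/T$ has mean $\kappa+\alpha$ and variance at most $2/\sqrt k\le\alpha^4$. Chebyshev's inequality gives $\mathbb P(|\mathbb I|>r-1)\le\alpha^2$.

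By the Cauchy–Schwarz inequality, the event $|\mathbb I|>r-1$ contributes at most $\alpha$ to $\mathbb ED$. On its complement, (2) shows that $D$ is at most the sum in (5). Hence $\mathbb ED<2\alpha$, which contradicts (6). ∎

**Remark 1 (Bounded error).** For Lipschitz output losses, such as Huber's, exact recovery can be replaced in Theorem 2 by bounded error. Suppose that, for $X=0$, estimates exist and are uniformly bounded over all patterns of $r$ outliers. Take $f_t=sM_tz$ on $\mathbb I$, compare an estimate with the trajectory issued from $sz$, and let $s\to\infty$. This gives $\sum_{t\in\mathbb I}N_t^0(M_tz)\le\sum_{t\notin\mathbb I}N_t^0(M_tz)$ for the norms $N_t^0(y)=\lim_{s\to\infty}\psi_t(sy)/s$. The rest of the argument is unchanged.

**Remark 2 (Convexity is needed).** Let $A$ be diagonal with distinct positive entries, and let $C=(1\ \cdots\ 1)$. Any $n$ of the rows $CA^t$ are independent. By [1, Cor. 4], the $\ell_0$ estimator corrects any $r<(T-n+1)/2$ outliers with this single output.

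## IV. Systems which attain the bound

### A. A criterion for resilience

Let $M_t=C_tA_{t-1}\cdots A_0$. For a candidate trajectory $Z$, write
$$
\Phi(Z)=\sum_{t=0}^{T-2}\|z_{t+1}-A_tz_t\|_2,\qquad \Psi_{\mathbb I}(Z)=\sum_{t\in\mathbb I}\|C_tz_t\|_2 .
$$
For an observable system and Euclidean losses, the two indices of [1] are
$$
\nu_r=\max_{z\ne0,\,|\mathbb I|=r}\frac{\sum_{t\in\mathbb I}\|M_tz\|_2}{\sum_{t\in\mathbb T}\|M_tz\|_2},\qquad p_r=\max_{Z\ne0,\,|\mathbb I|=r}\frac{\Psi_{\mathbb I}(Z)}{\lambda\Phi(Z)+\Psi_{\mathbb T}(Z)} .
$$
If $\nu_r<1/2$, then $\mathcal E^\circ$ corrects $r$ outliers [1, Thm. 3]. If $p_r<1/2$, then so does $\mathcal E$, and under dense noise its error has a bound independent of the size of those outliers [1, Cor. 1].

We test these conditions with the tent function
$$
\Lambda(x)=\min(x,2-x)=1-|x-1| .
$$

**Lemma 5.** *Suppose that for each $z\ne0$ there is $\sigma>0$ with $\sum_{t\in\mathbb T}\Lambda(\sigma\|M_tz\|_2)>2r$. Then $\nu_r<1/2$, and $p_r<1/2$ for all sufficiently large $\lambda$.*

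*Proof.* For $|\mathbb I|=r$, bound $\Lambda(x)$ by $2-x$ on $\mathbb I$ and by $x$ elsewhere. This gives $\sum_{t\in\mathbb I}\|M_tz\|_2<\sum_{t\notin\mathbb I}\|M_tz\|_2$, so the system is observable and $\nu_r<1/2$.

Let $Z^\circ$ be the noise-free trajectory with the same initial state as $Z$. There is a constant $c$, independent of $Z$, with $\Psi_{\mathbb T}(Z-Z^\circ)\le c\,\Phi(Z)$. Hence $\Psi_{\mathbb I}(Z)\le\nu_r\Psi_{\mathbb T}(Z)+2c\,\Phi(Z)$, and so $p_r\le\max(\nu_r,2c/\lambda)$. ∎

### B. Banks of oscillators

The initial state may excite any number of modes, with any amplitudes. A central limit theorem is therefore not enough, and we need the following inequality.

**Theorem 3 (Half of the mass of a Steinhaus sum).** *Let $S=\sum_ja_j\xi_j$ be a finite sum, where the $\xi_j$ are independent Steinhaus variables and $\sum_j|a_j|^2=1$. There is $\sigma\in(0,1]$ such that*
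$$
\mathbb E\Lambda(\sigma|S|)\ge2\kappa.\tag{7}
$$
*Consequently, every event $\mathcal A$ with $\mathbb E[|S|;\mathcal A]\ge\frac12\mathbb E|S|$ has probability at least $\kappa$. This constant is best possible.*

The proof is given in the Appendix.

**Theorem 4 (Attainable fractions).** *Let $0<\rho<1/2$ and $n\ge2$. Put $l=1$ if $\rho<\kappa$, and $l=\lceil4(1/2-\rho)^{-2}\log n\rceil$ otherwise. There is $K_\rho$, depending only on $\rho$, such that for every $T\ge n^{K_\rho}$ some LTI system with $n$ states, $2l$ outputs and orthogonal $A$ satisfies the hypothesis of Lemma 5 with $r=\lceil\rho T\rceil$.*

*Proof.* Let $d=\lceil n/2\rceil$, and let $h\ge2$ be an integer depending only on $\rho$. By the Bose–Chowla theorem [17], there are integers $0=k_1<\dots<k_d\le(2n)^h$ whose sums of $h$ terms, with repetition allowed, are distinct up to order. Take $T>h(2n)^h$.

Identify the state space with $\mathbb C^d$, with the first coordinate restricted to be real when $n$ is odd. Identify the output space with $\mathbb C^l$. For real unit vectors $c_j$, define
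$$
(Az)_j=e^{2\pi\mathrm ik_j/T}z_j,\qquad Cz=\sum_jz_jc_j .
$$
Let $\|z\|_2=1$. Expanding the powers, as in Rudin's treatment of lacunary series [18], gives
$$
\frac1T\sum_{t\in\mathbb T}\|CA^tz\|_2^{2i}=\mathbb E\Big\|\sum_jz_j\xi_jc_j\Big\|_2^{2i}\qquad(1\le i\le h).\tag{8}
$$

*The case $\rho<\kappa$.* Take $c_j=1$ and $S=\sum_jz_j\xi_j$. The multinomial formula gives $\mathbb E|S|^{2i}\le i!$. We claim that
$$
\Big|\frac1T\sum_t\Lambda(\sigma|CA^tz|)-\mathbb E\Lambda(\sigma|S|)\Big|\longrightarrow0\qquad(h\to\infty),
$$
uniformly in $n$, $T$, $z$ and $\sigma\in[0,1]$.

Otherwise, take a sequence of counterexamples with $h\to\infty$. Along a subsequence, $\sigma$ converges and the two laws of the squared modulus converge weakly. By (8), the two limits have the same moments, bounded by $i!$. They therefore coincide, by Carleman's criterion. The test functions grow at most linearly in the modulus, so their expectations converge to a common value. This is a contradiction.

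Theorem 3 now gives $\frac1T\sum_t\Lambda(\sigma|CA^tz|)>2\rho+2/T$ for a suitable $\sigma$, once $h$ and $T$ are large in terms of $\rho$.

*The case $\rho\ge\kappa$.* Take $h=2$ and $\alpha=1/2-\rho$. Choose the $c_j$ independently and uniformly from $\{\pm l^{-1/2}\}^l$. By Hoeffding's inequality, $\mathbb P(|c_i^\top c_j|>\alpha)\le2n^{-2}$ for $i\ne j$. So some choice has $|c_i^\top c_j|\le\alpha$ for all $i\ne j$. By (8),
$$
\frac1T\sum_t\big(\|CA^tz\|_2^2-1\big)^2=\sum_{i\ne j}|z_i|^2|z_j|^2(c_i^\top c_j)^2\le\alpha^2 .
$$
Since $\Lambda(x)\ge1-|x^2-1|$ for $x\ge0$, the time average of $\Lambda(\|CA^tz\|_2)$ is at least $1-\alpha=2\rho+\alpha$. This exceeds $2r/T$ when $T>2/\alpha$. ∎

### C. Comparison with time-varying systems

The next statement is the Gaussian computation of [6], [9], [10] in our notation. Let $\chi_m$ be the length of a standard Gaussian vector in $\mathbb R^m$. Define $\tau_m$ and $\kappa_m$ as in (1), with $\chi_m$ in place of $|G|$. Then $\kappa_2=\kappa$ and $\kappa_3\approx0.340$.

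**Proposition 1.** *For every $n$ and every $0<\rho<\kappa_m$, some LTV system with $n$ states and $m$ outputs satisfies the hypothesis of Lemma 5 with $r=\lceil\rho T\rceil$ for all large $T$. Moreover, $\kappa_m\ge\frac12-\frac1{\sqrt{2m}}$.*

*Proof.* Take $A_t=I$ and independent standard Gaussian matrices $C_t$. By the uniform law of large numbers on the unit sphere, $\frac1T\sum_t\Lambda(\|C_tz\|_2/\tau_m)$ converges almost surely, uniformly in $z$, to $\mathbb E\Lambda(\chi_m/\tau_m)=2\kappa_m$. For the last assertion, splitting the expectation at $\chi_m=\tau_m$ gives
$$
2\kappa_m\ge\mathbb E\Lambda(\chi_m/\sqrt m)\ge1-\mathbb E|\chi_m^2/m-1|\ge1-\sqrt{2/m}.\qquad∎
$$

For example, three outputs allow an LTV system of any order to survive the corruption of a third of its samples. An LTI system needs $\Theta(\log n)$ outputs to do the same with an admissible estimator.

## V. Conclusion

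For admissible estimators and outliers that corrupt whole time samples, the best correctable fraction on LTI systems of large order is $\kappa=0.30636\ldots$ for every fixed number $m\ge2$ of sensors. Time-varying weights do not raise this limit. Exceeding it by a fixed amount requires logarithmically many sensors, and that many suffice for every fraction below $1/2$.

We have not determined the limit for a single output, the number of sensors needed at $\rho=\kappa$, or the shortest horizon on which fractions close to $\kappa$ can be corrected.

## Appendix: Proof of Theorem 3

Suppose first that (7) holds. For an event $\mathcal A$ as in the theorem, bounding $\Lambda(x)$ by $2-x$ on $\mathcal A$ and by $x$ elsewhere gives $2\kappa\le2\mathbb P(\mathcal A)$. Sharpness follows from the central limit theorem for equal coefficients.

It remains to prove (7). Apart from $\tau$, $\kappa$, $\Lambda$, $G$ and $S$, notation is local to this appendix. We may assume $a_1\ge a_2\ge\dots>0$. Put
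$$
p_i=a_i^2,\qquad\delta=\sum_ip_i^2,\qquad\text{so that}\quad\mathbb E|S|^4=2-\delta .
$$

### A. The case $\delta\ge0.425$

Let $P(x)=2.6x+2x^2-x^4$. For $x\ge0$ we have $P(x)\le3.689x$, because $2x-x^3\le\frac43\sqrt{2/3}<1.089$. Also,
$$
8.904-3.689x-P(x)=(x^2-2.088)^2+\big(2.176x^2-6.289x+4.544256\big)\ge0,
$$
since the last quadratic has negative discriminant. Thus $P(x)\le4.452\,\Lambda(\sigma x)$ with $\sigma=3.689/4.452$.

Sawa's inequality [11], [12] states that $\mathbb E|S|\ge\sqrt\pi/2$. It yields
$$
\mathbb E\Lambda(\sigma|S|)\ge\frac{1.3\sqrt\pi+\delta}{4.452}>0.613>2\kappa .
$$

From now on $\delta\le0.425$ and $\sigma=1/\tau$. In particular,
$$
p_1\le0.652,\qquad p_1+p_2\le\sqrt{2\delta}\le0.922.\tag{9}
$$

### B. An integral representation

We use standard properties and tabulated values of the Bessel functions [19], [20]. The first positive zeros of $J_0$ are $j_1\approx2.4048$, $j_2\approx5.5201$, $j_3\approx8.6537$ and $j_4\approx11.7915$. We have $|J_0(x)|\le\sqrt{2/(\pi x)}$ for $x>0$, and
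$$
\begin{gathered}-0.403\le J_0(x)\le0.301\quad\text{and}\quad|J_0(x)|\le0.52(x-j_1)\qquad(x\ge j_1),\\ |J_0(x)|\le0.301\qquad(x\ge5).\end{gathered}\tag{10}
$$
With $\theta=4/j_1^2\approx0.6917$, the product formula for $J_0$ gives
$$
-\log J_0(2\sqrt y)=\sum_{l\ge1}b_ly^l\quad(0\le y<1/\theta),\qquad b_l=\frac1l\sum_i(4/j_i^2)^l .\tag{11}
$$
Here $b_1=1$, $b_2=\frac14$, $b_3=\frac19$, $b_l\ge\theta^l/l$ and $b_{l+1}\le\theta b_l$. In particular, $0<J_0(x)\le e^{-x^2/4}$ for $0\le x<j_1$.

Define
$$
W(u)=\frac1u\Big(2\int_0^uJ_0-1\Big),\qquad w=-W' .
$$
We have $\int_0^\infty J_1(xu)u^{-1}du=1$ for $x>0$. Kluyver's formula [19, §13.48], applied to an isotropic planar vector whose length is uniform on $[0,1]$, gives
$$
x\int_0^\infty J_1(xu)\Big(\frac1u\int_0^uJ_0\Big)du=\min(x,1).
$$
An integration by parts therefore yields
$$
\int_0^\infty w(u)\big(1-J_0(xu)\big)\,du=2\min(x,1)-x=\Lambda(x).
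$$
This integral converges absolutely, as $w=O(u^{-2})$ at zero and $w=O(u^{-3/2})$ at infinity. Set
$$
v=\frac{u^2}{4\tau^2},\qquad x_i=2\sqrt{p_iv},\qquad\varphi=\prod_iJ_0(x_i).
$$
Then $\mathbb EJ_0(u|S|/\tau)=\varphi$ and $\mathbb EJ_0(u|G|/\tau)=e^{-v}$. Since $\mathbb E\Lambda(|G|/\tau)=2\kappa$, inequality (7) becomes
$$
\int_0^\infty w\,(e^{-v}-\varphi)\,du\ge0.\tag{12}
$$

Similarly, $\int_0^\infty w(1-e^{-cv})\,du=\mathbb E\Lambda(\sqrt c\,|G|/\tau)$. The derivative of the right side in $c$ is $\frac1{2\tau\sqrt c}\mathbb E[|G|\operatorname{sgn}(\tau/\sqrt c-|G|)]$. Differentiating again at $c=1$ gives
$$
\int_0^\infty w\,\frac{v^2e^{-v}}4\,du=\frac{\tau^2\kappa}4>0.0906.\tag{13}
$$

### C. Estimates for the kernel

The function $k=u^2w$ satisfies $k(0)=-1$ and $k'=2uJ_1$, so it is monotone between the zeros of $J_1$. The bound $J_1(u)\ge u/2-u^3/16$ gives $k\ge u^3/4-1$ on $[0,1.6]$. At $5.6$, $5.7$, $8.3$, $8.4$ and $j_4$, the rounded values of $k$ are $0.038$, $-0.33$, $-0.092$, $0.36$ and $0.54$.

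Hence $w>0$ on $[1.6,5.6]\cup[8.4,j_4]$ and $w<0$ on $[5.7,8.3]$. Each of $\int_{5.6}^{5.7}w_+$ and $\int_{8.3}^{8.4}w_-$ is below $0.00014$. Integrals of $w$ are read from the following values, rounded to four decimals.

| $u$ | 3.6 | 3.8 | 4 | 4.8 | 5.6 | 6.5 |
|---|---|---|---|---|---|---|
| $W(u)$ | .3804 | .3184 | .2624 | .1072 | .0607 | .0958 |

| $u$ | 7 | 7.5 | 8.3 | 9.5 | 10 | $j_4$ |
|---|---|---|---|---|---|---|
| $W(u)$ | .1299 | .1598 | .1810 | .1430 | .1134 | .0456 |

**Lemma 6.** *We have $\int_{j_4}^\infty|w|u^{-3/2}du\le0.00415$ and $\int_{5.6}^\infty|w|u^{-3/2}du\le0.0164$.*

*Proof.* Put $a=j_4$, $f=\sqrt uJ_0$ and $Q=1+1/(4u^2)$. Since $f''=-Qf$, the energy $f'^2+Qf^2$ decreases from its value $aJ_1(a)^2$ at $a$. Thus $2f^2\le aJ_1(a)^2-\frac12(f^2)''$ on $[a,\infty)$. As $f(a)=0$, we have $\int_a^\infty(f^2)''u^{-3}=12\int_a^\infty f^2u^{-5}\ge0$. It follows that $4\int_a^\infty f^2u^{-3}\le J_1(a)^2/a$.

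With $g=uW$, we have $k^2=4uf^2-u(g^2)'+g^2$. Another integration by parts gives
$$
\int_a^\infty w^2\,du\le\frac{J_1(a)^2+W(a)^2}a .
$$
Since $|J_1(a)|<0.2325$, the Cauchy–Schwarz inequality proves the first bound.

On each tabulated interval of $[5.6,j_4]$, replace $u^{-3/2}$ by its value at the left endpoint. Allowing for the two sign changes, the resulting sum is below $0.0122$. This proves the second bound. ∎

### D. Low frequencies

**Lemma 7.** *If $\delta\le0.425$, then $\int_0^{5.6}w\,(e^{-v}-\varphi)\,du\ge0.079\,\delta-0.32\,\delta^4$.*

*Proof.* We compare $e^{-v}-\varphi$ with $\delta v^2e^{-v}/4$. The sign pattern of $w$ and Lemma 6 give $\int_{5.6}^\infty w_+v^2e^{-v}/4<0.0001$. By (13), the comparison term thus contributes at least $0.0905\,\delta$ on $[0,5.6]$. On this interval $v\le6.628$ and $x_1\le4.16<j_2$.

*Where $w<0$.* Here $u<1.6$ and $p_iv\le0.353$. By (9) and (11),
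$$
e^{-v}-\varphi\le\delta v^2e^{-v}/4+0.1\,\delta v^3 .
$$
The resulting loss is at most $0.1\,\delta\int_0^{1.6}(1-u^3/4)_+u^{-2}v^3du\le0.0008\,\delta$.

*Where $w\ge0$.* Put $\bar v=\min(v,2.75)$ and $\bar x=2(\delta/2)^{1/4}\sqrt v$. We claim that
$$
\varphi\le e^{-v}\big(1-\delta\bar v^2/4\big)+H_\delta,\qquad H_\delta=0.52^2(\bar x-j_1)_+^2\,e^{\bar x^2/2-v}.\tag{14}
$$
Both terms are nonnegative. Let $\ell$ be the number of indices with $x_i\ge j_1$. Since $\sum_ix_i^2=4v$, we have $\ell\le4$.

- If $\ell$ is odd, then $\varphi\le0$.
- If $\ell=0$, Jensen's inequality gives $\sum_ip_i^l\ge\delta^{l-1}$. Also $4(l-1)b_l\ge\theta^{l-2}\ge(\bar v/4)^{l-2}$ for $l\ge2$. Hence
$$
-\log(e^v\varphi)\ge\sum_{l\ge2}b_l\delta^{l-1}\bar v^l\ge\sum_{l\ge2}\frac{(\delta\bar v^2/4)^{l-1}}{l-1}=-\log\big(1-\delta\bar v^2/4\big).
$$
- If $\ell=2$ or $4$, then $|J_0(x_i)|\le e^{-x_i^2/4}$ for $i\ge3$. For $\ell=4$ this follows from (10), because $x_3^2\le(4v-j_1^2)/3<2.63^2$. Moreover $(x_1+x_2)/2\le\bar x$ and $(p_1+p_2)v\le\bar x^2/2$. Applying (10) to the first two factors gives $\varphi\le H_\delta$.

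This proves (14). We now estimate the two losses it entails.

The first loss is $\delta\int_{3.6}^{5.6}w\,e^{-v}(v^2-\bar v^2)/4\,du$. On the four tabulated intervals of $[3.6,5.6]$, the function $e^{-v}(v^2-\bar v^2)/4$ is at most $0.0207$, $0.0330$, $0.0388$ and $0.0311$, respectively. So this loss is at most $0.0107\,\delta$.

The second loss is $\int_0^{5.6}wH_\delta\,du$. Where $s=\bar x-j_1>0$,
$$
\delta\,\partial_\delta\log H_\delta=\frac{\bar x}{2s}+\frac{\bar x^2}4\ge\frac12+\frac{j_1^2}4+\frac{j_1}2\Big(s+\frac1s\Big)>4 .
$$
Therefore
$$
H_\delta\le(\delta/0.425)^4H_{0.425},\qquad H_{0.425}\le0.1054\,(u-3.85)_+^2\,e^{-0.0164u^2}.
$$
On $[3.85,5.6]$ we have $|k'|\le2j_2|J_1(j_2)|<3.76$, so $k(u)\le3.76(5.611-u)$. The function $u^{-2}e^{-0.0164u^2}$ is convex, with values below $0.0530$ at $3.85$ and below $0.0190$ at $5.611$. Bounding it by its chord gives
$$
\int_0^{5.6}wH_{0.425}\,du\le0.1054\cdot3.76\cdot\frac{1.761^4}{12}\,(0.4\cdot0.0530+0.6\cdot0.0190)<0.0104 .
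$$
So the second loss is at most $0.32\,\delta^4$. Subtracting the three losses from $0.0905\,\delta$ proves the lemma. ∎

### E. High frequencies

Let $u\ge5.6$, so that $v\ge6.627$. Define
$$
\psi(y)=\frac{\pi^2y}{4e}\quad(0\le y\le e/\pi^2),\qquad\psi(y)=\tfrac14\log(\pi^2y)\quad(y\ge e/\pi^2).
$$
This function is concave and vanishes at zero, so it is subadditive. It is at least $\frac14\log(\pi^2y)$ everywhere. The bounds in part B give $|J_0(2\sqrt y)|\le e^{-\psi(y)}$.

**The case $\delta\le1/3$.** We show that
$$
|e^{-v}-\varphi|\le4.06\,\delta\,u^{-3/2}.\tag{15}
$$
Let $\chi(y)=\log(\pi^2y)/(4y)$ for $y\ge1$, and extend $\chi$ to $[0,1]$ by its tangent at $1$. Then $\chi$ is convex, and $\chi(y)\ge0.894-0.323y$ on $[0,1]$.

We also have $\chi(y)\le\psi(y)/y$. Indeed, $\psi(y)/y$ is convex for $y\ge e^{3/2}/\pi^2$, is concave below that point, and exceeds $\chi$ at $0$. Jensen's inequality with weights $p_i$ now gives
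$$
|\varphi|\le e^{-v\chi(\delta v)} .
$$
There are three subcases.

- Suppose $\delta v\ge1$, and put $s=1/\delta\in[3,v]$. Then $|\varphi|/\delta\le s(\pi^2v/s)^{-s/4}$. The logarithmic derivative of this bound in $s$ is $\frac1s+\frac14-\frac14\log(\pi^2v/s)$, which is negative on both $[3,4]$ and $[4,v]$. So $|\varphi|/\delta\le3(\pi^2v/3)^{-3/4}\le3.941u^{-3/2}$. Also $e^{-v}/\delta\le ve^{-v}\le0.117u^{-3/2}$.
- Suppose $p_1v\le1$. Since $\sum_{l\ge2}b_l\le1$, (11) gives $0\le e^{-v}-\varphi\le\delta v^2e^{-v}$.
- Otherwise $y=\delta v$ lies in $(1/v,1)$. Then $e^{-v}/\delta\le v^2e^{-v}$. The bound $|\varphi|/\delta\le(v/y)e^{-v\chi(y)}$ is log-convex in $y$, so it is at most $\max(1.4v^2e^{-0.89v},\,ve^{-0.57v})$.

In the last two subcases, the bound on $u^{3/2}|e^{-v}-\varphi|/\delta$ decreases in $u$ and is below $3.1$ at $u=5.6$. This proves (15).

By Lemma 6, the integral in (12) over $[5.6,\infty)$ is at least $-0.0666\,\delta$. By Lemma 7, the integral over $[0,5.6]$ is at least $(0.079-0.32/27)\delta>0.067\,\delta$. Hence (12) holds.

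**The case $1/3\le\delta\le0.425$.** The lower bound in Lemma 7 is concave in $\delta$ and exceeds $0.0223$ at both endpoints. It suffices to show that $[5.6,\infty)$ contributes at least $-0.022$ to (12). We use three bounds on $\varphi$, based on (9) and (10). As before, $\ell$ counts the indices with $x_i\ge j_1$.

*(a) For $u\ge5.6$, $\varphi\ge-0.0655$.* If $\ell\ge3$, then $|\varphi|\le0.403^3$. If $\ell=1$, then $|\varphi|\le0.403e^{-0.348v}<0.041$. If $\ell=2$ and $\varphi<0$, then $x_1>j_2$, so $v>11.6$ and $|\varphi|\le0.403\cdot0.301\,e^{-0.078v}<0.05$.

*(b) For $u\ge8.3$, $\varphi\le0.049$.* Here $v\ge14.55$. If $\ell\ge4$, then $|\varphi|\le0.403^4$. If $\ell=3$ and $\varphi>0$, then one of the first three factors is positive, so $\varphi\le0.403^2\cdot0.301$. If $\ell\le1$, then $|\varphi|\le e^{-0.348v}$. If $\ell=2$, then $|\varphi|\le0.403\cdot0.301\,e^{-0.078v}$ when $x_1\ge5$, and $|\varphi|\le0.403^2e^{12.5-v}$ when $x_1<5$.

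*(c) For all $u>0$, $|\varphi|\le1.684u^{-3/2}$.* There are at least three weights $p_i$, since $\delta<1/2$. Merge the two lightest groups of weights repeatedly, until three groups of masses $g_1\ge g_2\ge g_3$ remain. A group formed by merging weighs at most twice as much as either other final group.

If the first group is merged, all three masses lie in $[1/5,1/2]$. Otherwise $g_1\le0.652$. In that event $g_3\ge0.348/3$ if the second group is merged, and $g_3\ge0.078$ by (9) if it is not. So all the masses lie in $[0.078,0.652]$. By concavity of the logarithm, $g_1g_2g_3\ge0.652\cdot0.27\cdot0.078$. Subadditivity of $\psi$ now gives
$$
|\varphi|\le(\pi^2v)^{-3/4}(g_1g_2g_3)^{-1/4}\le1.684u^{-3/2}.
$$

By part C, $\int_{5.6}^{j_4}w_-\le0.121$ and $\int_{8.3}^{j_4}w_+\le0.136$. Also $e^{-v}\le0.0014$ for $u\ge5.6$. Use (a) where $w<0$ on $[5.6,j_4]$, and the bound $\varphi\le1$ where $w>0$ on $[5.6,5.7]$. Use (b) where $w>0$ on $[8.3,j_4]$, and (c) with Lemma 6 beyond $j_4$. The total loss is at most
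$$
0.0669\cdot0.121+0.00014+0.049\cdot0.136+1.69\cdot0.00415<0.022 .
$$
This proves (12), and hence Theorem 3. ∎
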